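# Quantization Preserves Granger Non-Causality Only in Trivial Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causality between jointly Gaussian signals can be inferred from the moments of quantized measurements. We ask when the quantized measurements themselves Granger cause each other. A complete answer is given for nondegenerate Gaussian ARMA pairs observed through finite-level quantizers or through uniform quantizers. The quantized $x$ fails to Granger cause the quantized $z$ if and only if either $x$ and $z$ are independent, or $z$ is white and is not Granger caused by $x$. Thus quantization never hides causality, and outside these two cases it always produces a positive transfer entropy. There are no exceptional model parameters, thresholds or step sizes. The main step is a proof that one-bit measurements of the future of a signal determine the distribution of a nonzero linear functional of its past. Examples show that the classification fails if the history length is fixed or if only linear predictors are used.

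## 1 Introduction

A causal analysis of time series is rarely carried out on the signals of interest themselves. Sensors report alarms or a few bits per sample, and estimators of information flow often begin by sorting the data into bins. The causal relations found in such data are then attributed to the underlying signals. It is therefore important to know when the two sets of relations agree.

In Granger's probabilistic definition [2], $x$ does not cause $z$ if the next value of $z$ is conditionally independent of the past of $x$, given the past of $z$. The associated conditional mutual information is the transfer entropy [3]. For Gaussian signals it reduces to Geweke's log-variance measure [4, 5].

Imperfect observation is known to disturb this property. Additive noise can create spurious causality in the linear theory [6, 7]. Smirnov [8] computed spurious transfer entropies for several imperfectly observed benchmark systems. Sun et al. [9, Theorem 2.1] treat three mutually dependent Gaussian variables forming a Markov chain, and show that discretizing the middle one destroys the conditional independence. For a single signal, Slud [10] proved that clipping a dependent stationary Gaussian sequence never gives a finite-order Markov chain.

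Ahmadi, Nair and Weyer [1] infer Granger causality between Gaussian signals $x,z$ from the covariances of their quantized versions $x^Q,z^Q$. They point out that their matrix of quantized covariances no longer characterizes causality, because $x^Q$ and $z^Q$ are not Gaussian. This raises a question they do not pursue: when does $x^Q$ Granger cause $z^Q$?

The contributions of this paper are the following.

- We classify the Gaussian ARMA pairs for which $x^Q$ does not Granger cause $z^Q$ (Theorem 2.1). The answer is the same for the three types of quantizer in [1]: binary, finite-level non-uniform, and infinite-level uniform.
- We deduce that quantization never hides causality. Moreover, two dependent non-white signals always cause each other after quantization (Corollary 2.1).
- We prove an observability property of one-bit measurements that holds for every threshold and every configuration of poles (Propositions 3.1 and 3.2).

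To our knowledge, no such classification was available for any quantizer. The result is a bivariate counterpart of Slud's theorem. Unlike [8, 9], it covers a whole model class, conditions on the entire past, and rules out hidden causality. The last conclusion is false for three Gaussian variables (Section 6.1), so the proof has to use the whole time axis.

Section 2 states the classification, and Section 3 presents the observability results. Sections 4 and 5 treat finite-level and uniform quantizers. Section 6 gives examples and Section 7 concludes. The longer proofs are in the appendices.

**Notation:** Time ranges over $\mathbb Z$. We write $z_{\le0}$ for $(z_k)_{k\le0}$ and $z_J$ for $(z_k)_{k\in J}$. For random variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm. A *form* is a homogeneous polynomial, and $\partial_u$ is the derivative in the direction $u$.

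## 2 Granger causality between quantized signals

**Definition 2.1 (Granger causality).** For jointly stationary processes $u,y$, we write $u\not\to y$ if $y_1$ and $u_{\le0}$ are conditionally independent given $y_{\le0}$. Otherwise $u$ *Granger causes* $y$, written $u\to y$.

A *quantizer* divides $\mathbb R$ into at least two cells $(c_{i-1},c_i]$ and assigns distinct outputs to them. It is *finite-level* if there are finitely many cells, so that the two end cells are half-lines. It is *uniform* if its thresholds form a lattice $c+\Delta\mathbb Z$. We put $x_k^Q=Q_x(x_k)$ and $z_k^Q=Q_z(z_k)$.

We use Geweke's boundedness condition [4] throughout.

**Assumption 2.1.** The scalar signals $x,z$ are jointly stationary and Gaussian. Their spectral density matrix, with respect to $d\omega/2\pi$, has eigenvalues in a fixed interval $[\underline\phi,\overline\phi]\subset(0,\infty)$.

It follows that for all square-summable $a,a'$,
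$$
\underline\phi\sum_k(a_k^2+a_k'^2)\le \operatorname{Var}\sum_k(a_kx_k+a_k'z_k)\le\overline\phi\sum_k(a_k^2+a_k'^2).\tag{1}
$$
Since thresholds are arbitrary, we take zero means and $\operatorname{Var}z_0=1$, and we write $\rho(n)=\langle z_0,z_n\rangle$. The signal $z$ is *white* if $\rho(n)=0$ for $n\ne0$.

Let $\mathcal H$ be the closed linear span of $x_{\le0},z_{\le0}$, and let $\mathcal F$ be the $\sigma$-field it generates. For $n\ge1$, the predictor $\hat z_n=\mathbb E[z_n\mid\mathcal F]$ is the projection of $z_n$ onto $\mathcal H$.

**Assumption 2.2.** The predictors $\hat z_1,\hat z_2,\dots$ span a finite-dimensional space.

**Remark 2.1.** Call $(x,z)$ a *nondegenerate ARMA pair* if its spectral density is rational and satisfies Assumption 2.1. Such a pair satisfies Assumption 2.2 and has summable covariances. Assumption 2.2 also holds under the null hypothesis of [1], where $z$ is partially Markov of order $m$ and $x\not\to z$. In that case all predictors lie in the span of $z_{-m+1},\dots,z_0$, whatever the dynamics of $x$.

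**Theorem 2.1.** *Suppose that Assumption 2.1 holds, together with one of the following conditions:*

- *(F) $Q_z$ is finite-level, $Q_x$ is any quantizer, and Assumption 2.2 holds.*
- *(U) $Q_x$ and $Q_z$ are uniform, and the sequences $\rho(n)$ and $\langle x_0,z_n\rangle$ are absolutely summable.*

*Then $x^Q\not\to z^Q$ if and only if*

- *(a) $x$ and $z$ are independent, or*
- *(b) $z$ is white and $x\not\to z$.*

**Proof.** Condition (a) is clearly sufficient. Condition (b) says that $z_1$ is independent of $\mathcal F$, which is also sufficient. Necessity is proved in Section 4 under (F) and in Section 5 under (U). ∎

**Corollary 2.1.** *Let $(x,z)$ be a nondegenerate ARMA pair, and let the quantizers be both finite-level or both uniform.*

1. *If $x\to z$, then $x^Q\to z^Q$.*
2. *If $x$ and $z$ are dependent and neither is white, then $x^Q\to z^Q$ and $z^Q\to x^Q$.*

**Remark 2.2.** Outside cases (a) and (b), the transfer entropy $I(z_1^Q;x^Q_{\le0}\mid z^Q_{\le0})$ is strictly positive. Transfer entropies with history length $k$ converge to it as $k\to\infty$. Longer histories therefore cannot remove spurious causality.

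**Remark 2.3.** In [2], time starts at $1$ and conditional independence is required for each finite past. If this holds for all sufficiently long finite pasts, then stationarity and martingale convergence give non-causality in the sense of Definition 2.1. Conversely, (a) and (b) each imply the finite-past property. Theorem 2.1 thus holds for either definition.

We will use the standard multi-step form of non-causality (cf. [11, 12]).

**Lemma 2.1.** *If $x^Q\not\to z^Q$, then $z^Q_{\ge1}$ and $x^Q_{\le0}$ are conditionally independent given $z^Q_{\le0}$.*

**Proof.** By stationarity, for each $k\ge0$ the law of $z^Q_{k+1}$ given $(z^Q_{\le k},x^Q_{\le0})$ depends only on $z^Q_{\le k}$. Multiply these conditional laws over $k$. ∎

## 3 Observability under binary quantization

Fix $c\in\mathbb R$ and let $b_n=1\{z_n>c\}$. Define
$$
\mathcal N=\{G:\ G\text{ is bounded and }\mathcal F\text{-measurable},\ \ \mathbb E[G\mid b_{\ge1}]=0\}.
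$$
For $G\in\mathcal N$ and small $\varepsilon$, reweighting the past by $1+\varepsilon G$ does not change the law of the future bits. We show that it then also preserves the law of a fixed linear functional of the past. This is a partial form of observability in the sense of van Handel [13].

**Proposition 3.1 (Infinite prediction horizon).** *Suppose that Assumptions 2.1 and 2.2 hold and that $\hat z_n\neq0$ for infinitely many $n$. Then there is a nonzero $\eta\in\operatorname{span}\{\hat z_n\}$ such that*
$$
\mathbb E[Ge^{r\eta}]=0\qquad\text{for all }G\in\mathcal N,\ r\in\mathbb R.\tag{2}
$$

**Proof.** See Appendix A.

**Proposition 3.2 (Finite prediction horizon).** *Suppose that Assumption 2.1 holds and that, for some $q\ge1$, we have $\rho(q)\ne0$ and $\hat z_n=0$ for all $n>q$. Then (2) holds with $\eta=\hat z_q\ne0$.*

**Proof.** See Appendix B.

**Remark 3.1.** In the first case, $\mathbb E[Gb_n]$ can be expanded in products of powers of the poles. If one pole equals, for instance, the cube of another, terms of different degrees can cancel. Appendix A separates the degrees by using all orthants at all finite sets of times. In the second case no large-lag expansion exists, and Appendix B uses a localization argument instead.

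## 4 Granger causality under finite-level quantization

Let $c$ be a threshold of $Q_z$ and let $c'$ be a threshold of $Q_x$. For $j\le0$ put $\psi_j=\mathbb P(x_j\le c'\mid z^Q_{\le0})$. If $x^Q\not\to z^Q$, then Lemma 2.1 gives
$$
G_{j,B}:=1_B\,\big(1\{x_j\le c'\}-\psi_j\big)\in\mathcal N\qquad\text{for all }j\le0,\ B\in\sigma(z^Q_{\le0}).\tag{3}
$$

The next result converts (2) into a statement about the unquantized signals.

**Proposition 4.1.** *Suppose that Assumption 2.1 holds and $Q_z$ is finite-level. Let $j\le0$ and $\eta\in\mathcal H$. If $\mathbb E[G_{j,B}e^{r\eta}]=0$ for all $B\in\sigma(z^Q_{\le0})$ and $r\in\mathbb R$, then*
$$
\operatorname{cov}(\eta,x_j\mid z_J)=0\qquad\text{for every finite }J\subset\mathbb Z_{\le0}.\tag{4}
$$

**Proof.** See Appendix C.

**Proof of necessity in Theorem 2.1 under (F).** Assume $x^Q\not\to z^Q$. If every $\hat z_n$ is zero, then (b) holds. We assume otherwise and prove (a).

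Suppose first that there is a largest $q$ with $\hat z_q\ne0$. Then $\rho(n)=0$ for $n>q$, and we claim that $\rho(q)\ne0$. If $\rho(q)=0$, then $z_q$ is independent of $z_{\le0}$, so by Lemma 2.1 $z_q^Q$ is independent of $x^Q_{\le0}$. The probability $\mathbb P(z_q>c,\,x_j>c')$ is strictly increasing in the correlation, since its derivative is a bivariate normal density. Hence $\langle z_q,x_j\rangle=0$ for all $j\le0$. This gives $\hat z_q=0$, a contradiction.

Thus one of Propositions 3.1 and 3.2 applies. By (3) and Proposition 4.1, some nonzero $\eta\in\operatorname{span}\{\hat z_n\}$ satisfies (4) for every $j\le0$.

Taking $J=\emptyset$ shows that $\eta$ is orthogonal to $x_{\le0}$. Since $0\ne\eta\in\mathcal H$, we have $\langle\eta,z_i\rangle\ne0$ for some $i\le0$. Since $\langle\hat z_n,z_i\rangle=\rho(n-i)$, there is also a $D\ge1$ with $\rho(D)\ne0$.

Suppose that (a) fails, so that $\langle x_k,z_0\rangle\ne0$ for some $k$. Choose $N\ge0$ with $j:=i-ND+k\le0$. Then neighbours in the chain
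$$
\eta,\ z_i,\ z_{i-D},\ \dots,\ z_{i-ND},\ x_j
$$
are correlated. Take a shortest chain $\eta,z_{i_1},\dots,z_{i_d},x_j$ with correlated neighbours and nonpositive indices. Then $d\ge1$, and all non-neighbours are uncorrelated. For $J=\{i_1,\dots,i_d\}$, the covariance matrix $R_J$ of $z_J$ is therefore tridiagonal in this ordering, and
$$
\operatorname{cov}(\eta,x_j\mid z_J)=\frac{(-1)^d}{\det R_J}\,\langle\eta,z_{i_1}\rangle\langle z_{i_1},z_{i_2}\rangle\cdots\langle z_{i_d},x_j\rangle\ne0 .
$$
This contradicts (4). ∎

## 5 Granger causality under infinite-level uniform quantization

A uniform quantizer has no unbounded cells, so Proposition 4.1 is not available. Its outputs, however, are unbounded. Extreme outputs force chosen samples to the edges of their cells, and this isolates a single path of dependence.

Write
$$
x_0=\sum_{i\in\mathbb Z}h_iz_i+e,\tag{5}
$$
where $e$ is independent of $z$. By (1), $\operatorname{Var}e>0$. Let $K$ be the inverse of the covariance operator of $z$ on $\ell^2(\mathbb Z)$. It is a Toeplitz matrix. Under (U), Wiener's lemma shows that $h$ and the rows of $K$ are absolutely summable.

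**Proposition 5.1.** *Suppose that Assumption 2.1 and (U) hold, and that $\mathbb E[x_0^Q\mid z^Q]$ is a function of $z^Q_{\le0}$. Then $h_j=0$ for all $j\ge1$. Moreover, either $h=0$ or $K$ is diagonal.*

**Proof.** See Appendix D.

**Proof of necessity in Theorem 2.1 under (U).** If $x^Q\not\to z^Q$, then Proposition 5.1 applies by Lemma 2.1. If $h=0$, then (a) holds by stationarity. If $K$ is diagonal, then $z$ is white and $\langle x_0,z_j\rangle=h_j=0$ for $j\ge1$. Hence $z_1$ is orthogonal to $\mathcal H$, which is (b). ∎

## 6 Examples

In the first two examples both quantizers are the sign function. We use the arcsine law $\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y]=\frac2\pi\arcsin\operatorname{corr}(X,Y)$.

### 6.1 A fixed history length can hide causality

Let $\beta=\sqrt2\,(\sin\frac\pi8-\frac12)$ and
$$
z_{k+1}=z_k/\sqrt2+\beta w_k+e_{k+1},\qquad x_k=(z_k+w_k)/\sqrt2,
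$$
where $w$ and $e$ are independent Gaussian white noises with variances $1$ and $\frac12-\beta^2$. This is a nondegenerate first-order autoregression, and $x\to z$ because $\beta\ne0$.

The sign correlations of $(x_0,z_0)$, $(z_0,z_1)$ and $(x_0,z_1)$ are $\frac12$, $\frac12$ and $\frac14$. Odd moments of the signs vanish, so $x_0^Q,z_0^Q,z_1^Q$ form a Markov chain. The transfer entropy with history length one is thus exactly zero, although one is the true model order. By Remark 2.2 it is positive for all sufficiently long histories.

### 6.2 Linear prediction can hide causality

Let $x$ be white with unit variance, and put
$$
\rho(\pm1)=\sin\tfrac\pi8,\qquad\langle x_0,z_0\rangle=\sin\tfrac{\pi\varepsilon}2,\qquad\langle x_0,z_{\pm1}\rangle=\sin\tfrac{\pi\varepsilon}8,
$$
with all covariances at larger lags equal to zero. For small $\varepsilon>0$ this defines a nondegenerate ARMA pair.

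The process $x^Q-\varepsilon z^Q$ is uncorrelated with $z^Q$ at every lag. Hence the past of $x^Q$ does not improve linear prediction of $z^Q$.

On the other hand, the filter $h$ in (5) is symmetric. For small $\varepsilon$ it is not supported at $0$, because $\sin\frac{\pi\varepsilon}8/\sin\frac{\pi\varepsilon}2\to\frac14\ne\sin\frac\pi8$. So $h_j\ne0$ for some $j\ge1$, and $x\to z$ by Sims' criterion [11]. Corollary 2.1 gives $x^Q\to z^Q$, through purely nonlinear prediction.

### 6.3 Spurious causality in a benchmark model

In the non-causal simulation model of [1], $z$ is an autonomous second-order autoregression that drives $x$. Neither (a) nor (b) holds. Therefore $x\not\to z$, but $x^Q\to z^Q$ for every pair of finite-level quantizers. This is consistent with [1], whose criteria concern the unquantized signals.

## 7 Conclusions

For nondegenerate Gaussian ARMA signals, Granger non-causality between the quantized versions holds only when the signals are independent or the target is unpredictable from the joint past. For dependent non-white signals, the mere presence of causality in quantized data therefore says nothing about the direction of the underlying causality. A test of the underlying relation has to account for the quantizer, as the method of [1] does.

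The lower spectral bound cannot simply be dropped, as the case $x=z$, $Q_x=Q_z$ shows. We do not know whether Assumption 2.2 can be removed for finite-level quantizers. Our proofs also give no explicit lower bound on the spurious transfer entropy. Such bounds, and the extension to networks of signals, remain open.

## Appendix A. Proof of Proposition 3.1

### A.1 Preliminaries

We use three standard facts.

- **(P1)** An exponential polynomial $\sum_\theta p_\theta(n)\theta^n$, with finitely many bases $\theta\ne0$ and polynomial coefficients, is determined term by term by its values at large $n$. If it is $O(t^n)$ as $n\to+\infty$, it has no term with $|\theta|>t$.
- **(P2)** If $k$ real quadratic forms in $k$ variables have no common zero in $\mathbb C^k\setminus\{0\}$, they form a regular sequence. The quotient by the ideal they generate has dimension $\binom kd$ in degree $d$ [14].
- **(P3)** Conditional expectation given $\mathcal F$ acts on the $r$th Wiener chaos as the $r$th tensor power of the projection onto $\mathcal H$ [15, Chapter 4].

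Let $A$ be the forward time shift followed by projection onto $\mathcal H$, so that $A\hat z_n=\hat z_{n+1}$. By (1), $\hat z_n\to0$ weakly, and by Assumption 2.2 also in norm.

The decreasing spaces $\operatorname{span}\{\hat z_n:n\ge n_0\}$ stabilize, for some $n_0\ge1$, at a space $\mathcal V\ne0$. From now on $A$ acts on $\mathcal V$, where it is invertible and has spectral radius $\lambda\in(0,1)$. Let $\Pi$ be its real spectral projection for the eigenvalues of modulus $\lambda$. For $n\in\mathbb Z$ and $v\in\mathcal V$ put
$$
v_n=A^{n-n_0}\hat z_{n_0},\qquad\bar v_n=\Pi v_n,\qquad\ell(v)=\langle v,z_0\rangle .
$$
The vectors $\bar v_n$ span $\Pi\mathcal V$, and $\rho(n)=\ell(v_n)$ for $n\ge n_0$.

For a finite nonempty $I\subset\mathbb Z$, let $R_I$ be the covariance matrix of $z_I$ and let $V_I\xi=\sum_{i\in I}\xi_iv_i$. Let $\mathcal J_I$ be the ideal generated by the quadratic forms
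$$
\xi_i(R_I\xi)_i,\qquad i\in I.
$$
A common complex zero $\xi$ with support $J$ satisfies $R_J\xi_J=0$, so $\xi=0$. Hence (P2) applies to these forms.

Let $\mathcal K_d$ be the space of forms $F$ of degree $d$ on $\mathcal V$ such that
$$
F=F\circ\Pi\qquad\text{and}\qquad F\circ V_I\in\mathcal J_I\ \text{ for every }I .
$$
Translating $I$ shows that $\mathcal K_d$ is invariant under $F\mapsto F\circ A^{\pm1}$.

Fix $G\in\mathcal N$. The function $\hat G(v)=\mathbb E[Ge^{v-\|v\|^2/2}]$ on $\mathcal V$ is entire. Write $\hat G=\sum_d\hat G_d$, with $\hat G_d$ a form of degree $d$. We prove in A.2 that $\hat G_d\circ\Pi\in\mathcal K_d$, and in A.3 that $\mathcal K_d=0$. It follows that $\hat G$ vanishes on $\Pi\mathcal V$, so any nonzero $\eta\in\Pi\mathcal V$ satisfies (2).

### A.2 Polynomials orthogonal to all orthants

The dimension count in the next lemma parallels the computation of the holonomic rank of orthant probabilities by Koyama and Takemura [16].

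**Lemma A.1.** *Let $\gamma$ be the $N(0,R_I)$ density, and let $p$ be a polynomial of degree at most $d$ with degree-$d$ part $p_d$. If $\int_Op\gamma=0$ for every orthant $O$ with vertex $(c,\dots,c)$, then $p_d(R_I\xi)\in\mathcal J_I$.*

**Proof.** Put $k=|I|$ and $y=R_I\xi$. By (P2), the quotient by $\mathcal J_I$ has a basis of $2^k$ forms $e_\alpha(y)$. Let $\mathcal D$ be the span of the polynomials
$$
\gamma^{-1}\,\partial_i\big((y_i-c)\,g\,\gamma\big),\qquad i\in I,\quad g\text{ a form}.
$$
Each of these integrates to zero against $\gamma$ on every orthant, and has leading form $-y_i(R_I^{-1}y)_i\,g$. By induction on the degree, any polynomial $p$ of degree at most $d$ is therefore congruent modulo $\mathcal D$ to a sum $\sum t_\alpha e_\alpha$. In this sum the coefficients in degree $d$ are the coordinates of $p_d$ in the quotient.

Consider the map sending a polynomial to its $2^k$ orthant integrals. It is onto $\mathbb R^{2^k}$, because polynomials are dense in $L^2(\gamma)$. It vanishes on $\mathcal D$, so it is bijective on the span of the $e_\alpha$. For the given $p$, all $t_\alpha$ must thus be zero. ∎

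Fix $I$ and an orthant $O$. For a polynomial $p(\xi)$ define
$$
H_p=\gamma^{-1}p(-\partial)\gamma,\qquad\Lambda(p)=\int_OH_p\gamma .
$$
The leading form of $H_p(y)$ is that of $p(R_I^{-1}y)$, and $\int H_p(y)\,e^{\xi^Ty-\xi^TR_I\xi/2}\gamma(y)\,dy=p(\xi)$.

For large $n$, the vector $z_{n+I}$ is the sum of $(v_{n+i})_{i\in I}$ and a vector independent of $\mathcal F$. Therefore
$$
\mathbb E\big[Ge^{\xi^Tz_{n+I}-\xi^TR_I\xi/2}\big]=\hat G(A^nV_I\xi).
$$
So the Hermite expansion of $\mathbb E[G\mid z_{n+I}]$ is $\sum_rH_{\hat G_r\circ A^nV_I}$. Since $G\in\mathcal N$,
$$
0=\mathbb E\big[G\,1_O(z_{n+I})\big]=\sum_{r\ge0}\Lambda(\hat G_r\circ A^nV_I).
$$

The $r$th term is the inner product of the $r$th chaos components of $G$ and $1_O(z_{n+I})$. On the span of $z_{n+I}$, the projection onto $\mathcal H$ has norm at most $C_I\|A^n\|$. By (P3), the $r$th term is at most $(C_I\|A^n\|)^r\|G\|$ in absolute value. Hence
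$$
\sum_{r\le d}\Lambda(\hat G_r\circ A^nV_I)=O(\|A^n\|^{d+1}).\tag{6}
$$

The left side of (6) is an exponential polynomial in $n$. By (P1), its terms with base of modulus $\lambda^d$ vanish identically. Let $p$ be the spectral component of $\sum_{r\le d}\hat G_r$ belonging to the eigenvalues of modulus $\lambda^d$ of the map $F\mapsto F\circ A$. Setting $n=0$ in the vanishing terms gives $\Lambda(p\circ V_I)=0$, for every $I$ and $O$.

A product of $d$ eigenvalues of $A$ has modulus $\lambda^d$ only if every factor has modulus $\lambda$. So the degree-$d$ part of $p$ is $\hat G_d\circ\Pi$. Lemma A.1, applied to $H_{p\circ V_I}$, now gives $\hat G_d\circ\Pi\in\mathcal K_d$.

### A.3 The spaces $\mathcal K_d$ are zero

We lower the degree by a divided difference, an operator familiar from the theory of reflection groups [17].

**Lemma A.2.** *Let $f$ be a polynomial on a real vector space, $u$ a vector, and $\nu$ a linear form with $\nu(u)\ne2$. If $\int_0^1f(Y-\tau\nu(Y)u)\,d\tau=0$ for all $Y$, then $f=0$.*

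**Proof.** Suppose $f(Y_0)\ne0$, and let $as^k$ be the leading term of $s\mapsto f(Y_0+su)$. At $Y=Y_0+su$, the coefficient of $s^k$ in the integral is $a\int_0^1(1-\tau\nu(u))^kd\tau$. This equals $a$ if $\nu(u)=0$. Otherwise it equals
$$
a\,\frac{1-(1-\nu(u))^{k+1}}{(k+1)\,\nu(u)},
$$
which is nonzero because $\nu(u)\ne2$. ∎

We have $\mathcal K_0=0$, since $1\notin\mathcal J_I$. Assume $\mathcal K_{d-1}=0$ and let $F\in\mathcal K_d$. Consider two choices of a linear map $M$, a vector $u$ and a linear form $\nu$ on $\mathcal V$:

1. $M=\mathrm{id}$, $u=v_0$ and $\nu=\ell$.
2. For a fixed $m\ge n_0$,
$$
MY=Y-\ell(A^{-m}Y)v_m,\qquad u=v_0-\rho(m)v_m,\qquad\nu(Y)=\frac{\ell(Y)-\rho(m)\ell(A^{-m}Y)}{1-\rho(m)^2}.
$$

For either choice define a form of degree $d-1$ by
$$
S(Y)=\int_0^1(\partial_uF)\big(MY-\tau\nu(Y)u\big)\,d\tau .
$$

**Step 1: $S\circ\Pi=0$.** Fix $I$, take $n$ large and put $Y=A^nV_I\xi$.

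For choice 1, apply the definition of $\mathcal K_d$ to the index set $\{0\}\cup(n+I)$, with the variable $t$ at index $0$. For choice 2, use $\{0,m\}\cup(n+I)$, and substitute $-\rho(m)t-\ell(A^{-m}Y)$ for the variable at index $m$. This substitution annihilates the generator at $m$ and turns the generator at $0$ into $(1-\rho(m)^2)\,t(t+\nu(Y))$.

In both cases $F(MY+tu)$ belongs to an ideal $\mathcal J^{(n)}\subset\mathbb R[t,\xi]$ with generators
$$
t\,(t+\nu(Y)),\qquad\xi_i\big((R_I\xi)_i+L_{n,i}(t,\xi)\big)\quad(i\in I),
$$
where the linear forms $L_{n,i}$ tend to zero as $n\to\infty$. Taking the remainder on division by the first generator gives
$$
F(MA^nV_I\xi)+t\,S(A^nV_I\xi)\in\mathcal J^{(n)}.\tag{7}
$$

Suppose $S\circ\Pi\ne0$. In any norm on polynomials of degree at most $d$, the form $S\circ\Pi A^n$ has size $\lambda^{(d-1)n+o(n)}$. Both $(S-S\circ\Pi)\circ A^n$ and $F\circ MA^n$ are exponentially smaller. Along a subsequence that does not depend on $I$, the forms $S\circ A^n$, divided by their norms, converge to a nonzero form $S_\infty=S_\infty\circ\Pi$. With the same normalization, the left side of (7) converges to $t\,S_\infty(V_I\xi)$.

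The generators of $\mathcal J^{(n)}$ converge to $t^2$ and the generators of $\mathcal J_I$. These have no nonzero common complex zero, and by compactness the same holds for large $n$. The degree-$d$ parts of the ideals $\mathcal J^{(n)}$ are the ranges of a convergent sequence of linear maps. By (P2), these maps eventually have the same rank as their limit, so their ranges converge to its range.

Hence $t\,S_\infty(V_I\xi)$ lies in the ideal generated by $t^2$ and $\mathcal J_I$. Comparing coefficients of $t$ gives $S_\infty\circ V_I\in\mathcal J_I$. As $I$ was arbitrary, $S_\infty\in\mathcal K_{d-1}=0$, a contradiction.

**Step 2: $\partial_{\bar v_0}F=0$.** Since $F=F\circ\Pi$, we can work on $\Pi\mathcal V$, with $\bar u=\Pi u$ and $\bar M=\Pi M$. If $\ell(\bar v_0)\ne2$, choice 1 and Lemma A.2 give the claim.

Suppose $\ell(\bar v_0)=2$, and use choice 2. Then $\bar M$ is an involution of $\Pi\mathcal V$. Replacing $Y$ by $\bar MY$ in the conclusion of Step 1 gives
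$$
\int_0^1(\partial_{\bar u}F)\big(Y-\tau\nu(\bar MY)\bar u\big)\,d\tau=0\qquad(Y\in\Pi\mathcal V).
$$
Put $\alpha(m)=\ell(\bar v_m)$ and $\alpha'(m)=\alpha(-m)$. Then $\bar M\bar u=\bar v_0+(\rho(m)-\alpha'(m))\bar v_m$, and so
$$
\nu(\bar M\bar u)=2+\frac{\delta(m)}{1-\rho(m)^2},\qquad\delta(m):=\ell(v_m)\big(\alpha(m)+\alpha'(m)\big)-\alpha(m)\alpha'(m).
$$

We check that the exponential polynomial $\delta$ is not identically zero. Write $\ell(v_m)=\sum_\sigma\rho_\sigma(m)$, where $\rho_\sigma$ collects the terms with base of modulus $\sigma\le\lambda$. Thus $\rho_\lambda=\alpha$. Let $\sigma_0$ be the smallest $\sigma$ with $\rho_\sigma\alpha\not\equiv0$. It exists because $\alpha(0)=2$. Then
$$
\alpha\delta=\sum_{\sigma\ge\sigma_0}\rho_\sigma\alpha^2+\sum_{\sigma\ge\sigma_0}\rho_\sigma\alpha\alpha'-\alpha^2\alpha' .
$$
The three groups have bases of moduli $\sigma\lambda^2$, $\sigma$ and $\lambda$, respectively. The only contribution of modulus $\sigma_0\lambda^2$ is $\rho_{\sigma_0}\alpha^2$, which is not identically zero.

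By (P1), $\delta(m)\ne0$ for arbitrarily large $m$. For these $m$, Lemma A.2 gives $\partial_{\bar u}F=0$ with $\bar u=\bar v_0-\rho(m)\bar v_m$. Letting $m\to\infty$ proves the claim.

Finally, Step 2 applied to $F\circ A^n\in\mathcal K_d$ gives $\partial_{\bar v_n}F=0$ for all $n$. The vectors $\bar v_n$ span $\Pi\mathcal V$ and $d\ge1$, so $F=0$. This completes the induction and the proof of Proposition 3.1. ∎

## Appendix B. Proof of Proposition 3.2

The sequence $y_j=z_{jq}$ is 1-dependent with lag-one correlation $\rho(q)$. By (1), $0<|\rho(q)|<\frac12$. There are therefore $\sigma>0$ and $0<|\theta|<1$ such that
$$
y_j=\sigma(e_j-\theta e_{j+1}),\qquad e_j=\sigma^{-1}\sum_{i\ge0}\theta^iy_{j+i},
$$
with the $e_j$ independent and standard normal. The variables $e_2,e_3,\dots$ are independent of $(\mathcal F,e_1)$. The projection of $e_1$ onto $\mathcal H$ is $\eta/\sigma$, and $e_1\notin\mathcal H$ by (1).

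Put $e^*=c/(\sigma(1-\theta))$ and $Y_j=\theta^j(e_{j+1}-e^*)$ for $j\ge0$. Then
$$
Y_{j-1}-Y_j=\theta^{j-1}(y_j-c)/\sigma ,
$$
so the future bits determine the events $\{Y_0>Y_1>\dots>Y_k\}$ almost surely. The density of $Y_j$ is $w_j(y)=|\theta|^{-j}\varphi(e^*+\theta^{-j}y)$, where $\varphi$ is the standard normal density.

Fix $G\in\mathcal N$. The signed measure $\mathbb E[G;\,Y_0\in dy]$ is the convolution of $\mathbb E[G;\,\eta/\sigma\in dy]$ with a nondegenerate Gaussian law. It has an integrable, real-analytic density $f$. If $f=0$, then taking Fourier transforms gives $\mathbb E[G\mid\eta]=0$, which implies (2). By the independence above,
$$
\int f\beta_k=0\quad(k\ge0),\qquad\text{where }\beta_0=1,\quad\beta_k(y)=\mathbb P(y>Y_1>\dots>Y_k).\tag{8}
$$

Suppose that $f\not\equiv0$. Let $\kappa$ be its order of vanishing at $0$, and let $p\in\{0,1\}$ be the parity of $\kappa$. Fix $\varepsilon>0$ such that $f(y)/y^\kappa$ has one sign and is bounded away from zero on $[-\varepsilon,\varepsilon]$. We construct a combination of the $\beta_k$ that is concentrated near $0$. The zero count used is the classical one for Chebyshev systems [18].

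**Construction.** Define $D_0\beta=\beta$ and $D_j\beta=(D_{j-1}\beta)'/w_j$. For $j<k$ we have $D_j\beta_k(y)=\mathbb P(y>Y_{j+1}>\dots>Y_k)$, and $D_k\beta_k=1$. So the span of $\beta_0,\dots,\beta_N$ has dimension $N+1$. On this span, $D_N\beta$ is constant and every $D_j\beta$ has finite limits at $\pm\infty$.

Let $N=2n+p$. Choose a nonzero $\beta$ in the span satisfying the $N$ linear conditions
$$
D_j\beta(\pm\infty)=0\quad(0\le j<n),\qquad\beta(0)=0\ \text{ if }p=1 .
$$
Normalize it so that $\max_{j\le N}|D_j\beta(0)|=1$. Each $w_j$ is a probability density, so $\|D_j\beta\|_\infty\le N+1$ for all $j\le N$.

**Sign.** Suppose $\beta$ had $p+1$ real zeros, counted with multiplicity. By Rolle's theorem and the conditions at $\pm\infty$, $D_j\beta$ would have at least $p+1+j$ real zeros for $j\le n$. Each of the remaining $n+p$ steps loses at most one zero. So every $D_j\beta$ with $j\le N$ would have a zero. Descending from the constant $D_N\beta$ would give $\beta=0$. Hence $\beta$ has exactly $p$ real zeros, and $f\beta$ has one sign on $[-\varepsilon,\varepsilon]$.

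**Upper bound.** Integrate $n$ times from $\pm\infty$, starting with $(D_{n-1}\beta)'=w_nD_n\beta$. For large $n$ this gives
$$
\sup_{|y|\ge\varepsilon}|\beta(y)|\le(N+1)\,\mathbb P(|Y_n|\ge\varepsilon)\le\exp(-c_1\theta^{-2n}),\tag{9}
$$
with $c_1>0$ independent of $n$.

**Lower bound.** On $[0,|\theta|^N]$ we have $c_0\le w_j\le|\theta|^{-N}$ for all $j\le N$, where $c_0=\min_{|t|\le1}\varphi(e^*+t)$. Choose $j$ with $|D_j\beta(0)|=1$. Then $|D_j\beta|\ge\frac12$ on $[0,l]$, where $l=|\theta|^N/(2N+2)$.

If $|g'|\ge a$ on an interval of length $L$, then $|g|\ge aL/4$ on one of its two end quarters. Applying this $j$ times shows that $|\beta|\ge\frac12(c_0l4^{-N})^N$ on a subinterval of $[0,l]$ of length $4^{-N}l$. For large $n$ it follows that
$$
\Big|\int_{-\varepsilon}^{\varepsilon}f\beta\Big|\ge e^{-Cn^2},\tag{10}
$$
with $C$ independent of $n$.

Since $f$ is integrable, (9) and (10) give $\int f\beta\ne0$ for large $n$. This contradicts (8). ∎

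## Appendix C. Proof of Proposition 4.1

Fix $J$ and write $\eta'=\eta-\mathbb E[\eta\mid z_J]=\eta-\sum_{i\in J}a_iz_i$. Suppose that $\kappa:=\langle\eta',x_j\rangle\ne0$. Replacing $\eta$ by $-\eta$ if necessary, assume $\kappa>0$.

Put $\mu_i=\langle\eta',z_i\rangle$ for $i\le0$. Then $\mu$ vanishes on $J$, and $\mu\in\ell^2$ by (1). Take $L$ with $J\subset[-L,0]$, and let $\mu^L$ equal $\mu$ on $[-L,0]$ and zero elsewhere. The covariance operator $\Gamma$ of $z_{\le0}$ has a bounded inverse. Define
$$
\zeta_L=\eta'-\sum_{i\le0}\big(\Gamma^{-1}(\mu-\mu^L)\big)_i\,z_i .
$$
Then $\langle\zeta_L,z_i\rangle=\mu_i^L$ for $i\le0$, and $\zeta_L\to\eta'$ in $L^2$ as $L\to\infty$.

Let $B$ be the event that each $z_i$ with $-L\le i\le0$ lies in an end cell of $Q_z$, chosen as follows:

- for $i\in J$, the bottom cell if $a_i>0$, and the top cell otherwise;
- for $i\notin J$, the bottom cell if $\mu_i<0$, and the top cell otherwise.

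On $B$ we have $\eta\le\eta'+C$ for a constant $C$. Also on $B$, adding $r\mu^L$ to $z_{\le0}$ changes no quantizer output, for any $r\ge0$. Thus $W=1_B\psi_j$, viewed as a function of $z_{\le0}$, satisfies $W(z+r\mu^L)\ge W(z)$. By (1), $\mathbb P(B)>0$ and $\psi_j>0$ almost surely, so $\mathbb EW>0$.

Weighting by $e^{r\zeta-r^2\|\zeta\|^2/2}$ shifts each Gaussian variable $X$ by $r\langle X,\zeta\rangle$ (the Cameron–Martin formula). Taking $\zeta=\zeta_L$ gives
$$
\mathbb E[We^{r\eta}]=e^{r^2(\langle\eta,\zeta_L\rangle-\|\zeta_L\|^2/2)}\;\mathbb E\big[W(z+r\mu^L)\,e^{r(\eta-\zeta_L)}\big].
$$
The last expectation is at least $\mathbb E[We^{r(\eta-\zeta_L)}]$. By Jensen's inequality this is at least $e^{-O(r)}$ as $r\to\infty$.

On the other hand, the hypothesis and the same formula with $\zeta=\eta'$ give
$$
\mathbb E[We^{r\eta}]=\mathbb E\big[1_B1\{x_j\le c'\}e^{r\eta}\big]\le e^{Cr+r^2\|\eta'\|^2/2}\;\mathbb P(x_j\le c'-r\kappa).
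$$
Comparing the coefficients of $r^2$ in the logarithms of the two bounds yields
$$
\langle\eta,\zeta_L\rangle-\tfrac12\|\zeta_L\|^2\le\tfrac12\|\eta'\|^2-\frac{\kappa^2}{2\|x_j\|^2}.
$$
As $L\to\infty$ the left side tends to $\frac12\|\eta'\|^2$. This contradicts $\kappa>0$. ∎

## Appendix D. Proof of Proposition 5.1

Output labels do not affect Granger causality, so in Section 5 and here each uniform quantizer is taken to output the lower endpoint of its cell. Let $\Delta_x$ and $\Delta$ be the steps of $Q_x$ and $Q_z$. With $e$ as in (5), the function $g(u)=\mathbb E\,Q_x(u+e)$ is smooth and strictly increasing, and $g(u+\Delta_x)=g(u)+\Delta_x$.

Let $\nu_s$ be the conditional law of the error $\epsilon=z-z^Q\in[0,\Delta]^{\mathbb Z}$ given $z^Q=s$. Then
$$
\Psi(s):=\mathbb E[x_0^Q\mid z^Q=s]=\int g(h\cdot s+h\cdot\epsilon)\,\nu_s(d\epsilon).\tag{11}
$$
For finite $W\subset\mathbb Z$, the law of $z_W$ given all other samples is Gaussian with precision matrix $K_{WW}$. Hence under $\nu_s$, the conditional density of $\epsilon_W$ on $[0,\Delta]^W$ given the other errors is proportional to
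$$
\exp\Big(-\tfrac12\epsilon_W^TK_{WW}\epsilon_W-\sum_{i\in W}\epsilon_i\Big[(Ks)_i+\sum_{l\notin W}K_{il}\epsilon_l\Big]\Big).\tag{12}
$$

For $s$ in a set of full measure, all these series converge absolutely, (11) and (12) hold, and $\Psi(s)$ equals a fixed function of $s_{\le0}$. Translating $z$ by a finitely supported vector preserves null sets, and there are only countably many such vectors with entries in $\Delta\mathbb Z$. We can therefore fix an output sequence $s^0$ such that every finite modification of $s^0$ lies in this set. Only such modifications are used below.

**The filter is one-sided.** By (11), $\Psi(s)-h\cdot s$ is bounded. For $j\ge1$ we can change $s_j$ by any multiple of $\Delta$ without changing $\Psi(s)$. So $h_j=0$.

**Choice of a path.** Suppose that $h\ne0$ and $K$ is not diagonal. Join distinct integers $i,l$ whenever $K_{il}\ne0$. As $K$ is Toeplitz, some path leads from the support of $h$ to the positive integers. Let $i_1,\dots,i_d,j$ be a shortest such path, and put $W=\{i_1,\dots,i_d\}$. Then $d\ge1$, the filter $h$ is nonzero on $W$ only at $i_1$, and only consecutive vertices of the path are joined.

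**Isolation of the path.** For large $n$, the block of $K$ on $[-n,n]$ is invertible. By solving a linear system and rounding, we can modify $s^0$ on $[-n,n]$ to obtain $s^{(n)}$ with
$$
|(Ks^{(n)})_i|\le C\quad(i\in W),\qquad(Ks^{(n)})_i\ge n\quad(i\in[-n,n]\setminus W),
$$
where $C=\Delta\sum_l|K_{0l}|$. Obtain $\tilde s^{(n)}$ from $s^{(n)}$ by adding $\Delta$ at position $j$. Since $j\ge1$,
$$
\Psi(\tilde s^{(n)})=\Psi(s^{(n)}),\qquad h\cdot\tilde s^{(n)}=h\cdot s^{(n)}.\tag{13}
$$

Apply (12) to a single site $i\notin W$. It shows that $\epsilon_i\to0$ in probability under both $\nu_{s^{(n)}}$ and $\nu_{\tilde s^{(n)}}$. By summability, the contributions of all sites outside $W$ to $h\cdot\epsilon$ and to the inner sum in (12) also tend to zero in probability.

Pass to a subsequence along which $(Ks^{(n)})_W\to f$ and $h\cdot s^{(n)}\to u$ modulo $\Delta_x$. Let $\mu_f$ be the law on $[0,\Delta]^W$ with density proportional to $\exp(-\frac12\epsilon^TK_{WW}\epsilon-f\cdot\epsilon)$. Taking limits in (11)–(13) gives
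$$
\int g(u+h_{i_1}\epsilon_{i_1})\,d\mu_f=\int g(u+h_{i_1}\epsilon_{i_1})\,d\mu_{\tilde f},\tag{14}
$$
where $\tilde f$ differs from $f$ only at $i_d$, by $\Delta K_{i_dj}\ne0$.

**Monotonicity along the path.** If a positive density on an interval is tilted by $e^{t\epsilon}$, the mean of a strictly monotone function is strictly monotone in $t$. Indeed, its derivative is the covariance of that function with $\epsilon$.

Under $\mu_f$, the variables $\epsilon_{i_1},\dots,\epsilon_{i_d}$ form a Markov chain. The law of $\epsilon_{i_a}$ given $\epsilon_{i_{a+1}}=t$ is a fixed positive density tilted by $\exp(-K_{i_ai_{a+1}}t\,\epsilon_{i_a})$, and $K_{i_ai_{a+1}}\ne0$. By induction along the path, the conditional mean of $g(u+h_{i_1}\epsilon_{i_1})$ given $\epsilon_{i_d}$ is strictly monotone.

Replacing $f$ by $\tilde f$ leaves this conditional mean unchanged and tilts the law of $\epsilon_{i_d}$ by a nonzero amount. The two sides of (14) therefore differ, a contradiction. ∎
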